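# A SHORT CONVERGENCE PROOF FOR THE CVaR RELAXATION OF SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Shi and Sun relax a portfolio problem with second order stochastic dominance (SSD) constraints by sample average approximation (SAA) and Conditional Value at Risk (CVaR). Their main theorem says that, under a Slater condition, optimal values and solutions converge almost surely when first the CVaR level $\beta\to1$ and then the sample size $N\to\infty$. This note proves the theorem from one deterministic inequality, the strong law of large numbers and a convex combination. The inequality concerns thresholds obtained by projecting the benchmark samples onto the constraint interval $[a,b]$: the CVaR of the sampled violations is within $(b-a)(1-\beta)$ of the largest violation on $[a,b]$, and equals it when $\beta\ge1-1/N$. The projection changes nothing in the original setting, and it removes a conflict between that setting and the Slater condition. Under that condition the proof needs only integrable returns, and it allows $N\to\infty$ and $\beta\to1$ simultaneously at arbitrary speeds.

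*2020 Mathematics Subject Classification.* 91G10; 90C15.

*Key words and phrases.* Second order dominance, CVaR approximation, sample average approximation, Slater condition, portfolio selection.

## 1. Introduction.

An SSD constraint requires the expected shortfall of a portfolio below each threshold to be no larger than that of a benchmark. Optimization under such constraints goes back to Dentcheva and Ruszczyński [3]. Xue, Shi and Sun [16] weaken the sampled constraints by asking only that the CVaR [11] of the violations be nonpositive. Their main result [16, Theorem 3.5] is the consistency of this model under a Slater condition, for continuously distributed returns with bounded support.

The proof in [16] has three stages. The reduction of [3] identifies the finite sampled problem with a semi-infinite one. A theorem of Anderson, Xu and Zhang [1] then gives the limit in $\beta$. For the limit in $N$, optimality conditions with measure-valued multipliers are set up, the multipliers are shown to be bounded, and the convergence theory of stationary points of Sun and Xu [14] is applied.

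Other treatments of the last stage exist. Hu, Homem-de-Mello and Mehrotra [5] analyze SAA values and solutions under dominance constraints. Liu and Xu [7], whose results are the closest to the sampling part of this note, derive stability under the Slater condition from an error bound for semi-infinite systems. Using either work still leaves the first two stages to be supplied. On the CVaR side, uniform convergence to the supremum is obtained in [1] under a consistent tail condition. Light [6, Proposition C.2] proves a related limit for stochastic orders, with a fixed reference measure of full support.

The contributions of this note are the following.

- One inequality, valid for every sample, portfolio and level, replaces both the finite reduction and the CVaR limit theorem (Lemma 3.1).
- Under the Slater condition, convergence of values and solutions then follows in a few lines (Theorem 3.3). No multiplier, subdifferential or stability theorem is used. The only result quoted is the scalar strong law of large numbers.
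- The same proof gives more. Integrability replaces continuity and boundedness of the returns, the two limits may be taken jointly, and the error in the optimal value is bounded explicitly.

Several ingredients are known. For $\beta\ge1-1/N$, Lemma 3.1 amounts to the reduction of [3] and the elementary fact that CVaR is then a maximum. Its proof uses the duality between shortfall functions and quantiles of Ogryczak and Ruszczyński [8]. Moving towards a Slater point is the classical device behind Robinson's error bound [9]. This device and the finite net argument are standard in SAA, see [12]. The part that appears to be new is the distribution-free estimate for all $\beta$, which lets the relaxation and the sampling be handled as a single perturbation.

Section 2 states the model. Section 3.1 proves the main theorem. Section 3.2 translates it into the language of stationary points used in [16] and recovers the companion result [16, Theorem 3.4]. Section 4 concludes.

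## 2. The SSD problem and its CVaR relaxation.

Let $\xi$ be a random vector of returns in $\mathbb R^n$ with $\mathbb E\|\xi\|<\infty$. Let $X_0=\{x\in\mathbb R^n_+:x_1+\dots+x_n=1\}$, and let $Y(\xi)=\bar x^T\xi$ be the benchmark return. Fix a compact interval $[a,b]$ and put
$$H(x,\eta,\xi)=(\eta-x^T\xi)_+-(\eta-Y(\xi))_+,$$
$$f(x)=-\mathbb E[x^T\xi],\qquad h(x,\eta)=\mathbb E[H(x,\eta,\xi)],\qquad g(x)=\max_{\eta\in[a,b]}h(x,\eta).$$
The *SSD problem* is
$$\min\{f(x):x\in X_0,\ g(x)\le0\}.\tag{1}$$
Its optimal value is $v^*$ and its set of optimal solutions is $X^*$.

Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$, and write $Y_i=Y(\xi_i)$. Define $f_N,h_N,g_N$ by replacing the expectations above with averages over $\xi_1,\dots,\xi_N$. All six functions are continuous, and they are convex in $x$. The thresholds are
$$\eta_j=\min\{b,\max\{a,Y_j\}\},\qquad j=1,\dots,N.\tag{2}$$
For $\beta\in(0,1)$, the CVaR of the violations at these thresholds is
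$$c_{N,\beta}(x)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1{(1-\beta)N}\sum_{j=1}^N\big(h_N(x,\eta_j)-\zeta\big)_+\Big\}.\tag{3}$$
Shifting $\zeta$ shows that (3) changes by at most the largest change in the numbers $h_N(x,\eta_j)$, so $c_{N,\beta}$ is continuous. The *relaxed problem* is
$$\min\{f_N(x):x\in X_0,\ c_{N,\beta}(x)\le0\}.\tag{4}$$
Its optimal value is $v_N(\beta)$, taken to be $+\infty$ if (4) is infeasible, and its solution set is $X_N(\beta)$.

**Assumption 1** (Slater condition). There is $x_0\in X_0$ with $s:=-g(x_0)>0$.

In [16] the interval is chosen to contain all values of $Y$. Then $\eta_j=Y_j$, and (1) and (4) are exactly problems (5) and (11) of that paper. That choice, however, gives $h(x,a)=\mathbb E(a-x^T\xi)_+\ge0$ for every $x$, so Assumption 1 cannot hold. This obstruction is well known, see [15].

For this reason $[a,b]$ is arbitrary here. The results below contain the literal statement of [16, Theorem 3.5], and they also cover the intervals on which Assumption 1 can hold. The next example shows that such intervals exist, and that neither the projection (2) nor Assumption 1 can simply be dropped. It is not used in the proofs.

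**Example 1.** Let $U$ and $V$ be independent and uniform on $(0,1)$ and $(\frac12,\frac52)$, respectively. Take $\xi=(UV,U)^T$ and $\bar x=(0,1)^T$. Then $\xi$ is bounded and has a density, and $Y=U$. For $0<t\le1$,
$$P(UV\le t)\le t\,\mathbb E[1/V]=\tfrac12t\ln5<t=P(U\le t).$$
Integrating in $t$ shows that $e=(1,0)^T$ satisfies $h(e,0)=0$ and $h(e,\eta)<0$ for $0<\eta\le1$. Since $\mathbb E\xi=(\frac34,\frac12)^T$, we have $v^*=-\frac34$ for both $[a,b]=[0,1]$ and $[a,b]=[\frac12,1]$. Assumption 1 holds for the second interval.

Now use the unprojected thresholds $\eta_j=U_j$, which agree with (2) for the first interval. For $\beta\ge1-1/N$, the CVaR constraint requires $h_N(x,U_j)\le0$ for all $j$, by Lemma 3.1 below applied on $[0,1]$. At the index $j$ of the smallest $U_j$ this forces $x^T\xi_j\ge U_j$, that is, $x_1(V_j-1)\ge0$. With probability $\frac14$ we have $V_j<1$, and then $\bar x$ is the only feasible point. Since $f_N(\bar x)\to-\frac12$ almost surely, $\lim_{\beta\to1}v_N(\beta)$ does not converge to $v^*$, even in probability.

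## 3. Convergence analysis.

Throughout, the upper limit of a family of sets is the set of cluster points of selections from it. Two errors enter the analysis:
$$\varepsilon_{N,\beta}=(b-a)\frac{\lceil(1-\beta)N\rceil-1}{N},$$
$$\delta_N=\max_{(x,\eta)\in X_0\times[a,b]}\max\big\{|f_N(x)-f(x)|,\ |h_N(x,\eta)-h(x,\eta)|\big\}.$$
Note that $0\le\varepsilon_{N,\beta}\le(b-a)(1-\beta)$, and that $\varepsilon_{N,\beta}=0$ when $\beta\ge1-1/N$.

### 3.1. Optimal values and optimal solutions.

**Lemma 3.1.** *For every sample, every $x\in X_0$ and every $\beta\in(0,1)$,*
$$g_N(x)-\varepsilon_{N,\beta}\le c_{N,\beta}(x)\le g_N(x).$$

*Proof.* Taking $\zeta=g_N(x)$ in (3) gives the upper bound.

For the lower bound, relabel the sample so that $Y_1\le\dots\le Y_N$. Write $Nh_N(x,\cdot)=A-B$, where
$$A(\eta)=\sum_{i=1}^N(\eta-x^T\xi_i)_+,\qquad B(\eta)=\sum_{i=1}^N(\eta-Y_i)_+.$$
Let $\hat\eta$ maximize $h_N(x,\cdot)$ on $[a,b]$, and let $k$ be the number of positive terms in $A(\hat\eta)$. Keeping only those terms in $A(\eta_j)$ gives
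$$A(\eta_j)-A(\hat\eta)\ge k(\eta_j-\hat\eta).$$
The slope of $B$ is at most $j-1$ to the left of $Y_j$ and at least $j$ to its right. So for $q\in[j-1,j]$, the function $B(\eta)-q\eta$ attains its minimum over $[a,b]$ at $\eta_j$, and
$$B(\eta_j)-B(\hat\eta)\le q(\eta_j-\hat\eta).$$
Subtracting the two inequalities yields
$$h_N(x,\eta_j)\ge g_N(x)-(b-a)\frac{|k-q|}{N}\qquad\text{for all }q\in[j-1,j].$$

Let $m=\lceil(1-\beta)N\rceil$. Among $[0,1],\dots,[N-1,N]$, choose $m$ consecutive intervals whose union contains $k$. Each contains a point $q$ with $|k-q|\le m-1$. Hence $h_N(x,\eta_j)\ge\gamma:=g_N(x)-\varepsilon_{N,\beta}$ for at least $m$ indices $j$. Since $m\ge(1-\beta)N$, the expression minimized in (3) is at least $\zeta+(\gamma-\zeta)_+\ge\gamma$. ∎

**Lemma 3.2.** *If $\mathbb E\|\xi\|<\infty$, then $\delta_N\to0$ with probability one (w.p.1).*

*Proof.* Both $x^T\xi$ and $H(x,\eta,\xi)$ are integrable, and both are Lipschitz in $(x,\eta)$ with constant $L(\xi)=\|\xi\|+2$. Let $K_r$ be a finite $r$-net of $X_0\times[a,b]$, and define $\delta_{N,r}$ as $\delta_N$ with the maximum restricted to $K_r$. Then
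$$\delta_N\le\delta_{N,r}+r\Big(\mathbb EL(\xi)+\frac1N\sum_{i=1}^NL(\xi_i)\Big).\tag{5}$$
The strong law, applied to finitely many averages, gives $\limsup_N\delta_N\le2r\,\mathbb EL(\xi)$ w.p.1. Now take $r=1,\frac12,\frac13,\dots$. ∎

Put $D=\max_{X_0}f-\min_{X_0}f$ and $\kappa=1+D/s$, and let
$$\varphi(x)=\max\{f(x)-v^*,\,g(x)\}.$$
Under Assumption 1, $X^*$ is nonempty by compactness. On $X_0$ the function $\varphi$ is continuous and nonnegative, and its zero set is $X^*$.

**Theorem 3.3.** *Suppose that $\mathbb E\|\xi\|<\infty$ and that Assumption 1 holds.*

*(i) Whenever $\Delta:=\delta_N+\varepsilon_{N,\beta}\le s$, the set $X_N(\beta)$ is nonempty and*
$$|v_N(\beta)-v^*|\le\kappa\Delta,\qquad\varphi\le(\kappa+1)\Delta\ \text{ on }X_N(\beta).$$

*(ii) W.p.1, for every sequence $\beta_N\to1$ in $(0,1)$,*
$$v_N(\beta_N)\to v^*,\qquad\limsup_{N\to\infty}X_N(\beta_N)\subset X^*.$$

*(iii) W.p.1,*
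$$\lim_{N\to\infty}\lim_{\beta\to1}v_N(\beta)=v^*,\qquad\limsup_{N\to\infty}\limsup_{\beta\to1}X_N(\beta)\subset X^*.$$

*Proof.* (i) By Lemma 3.1 and the definition of $\delta_N$,
$$|f_N-f|\le\Delta,\qquad|c_{N,\beta}-g|\le\Delta\qquad\text{on }X_0.$$
Let $t=\Delta/s\in[0,1]$. For $x\in X_0$ put $x'=(1-t)x+tx_0\in X_0$. By convexity,
$$g(x')\le(1-t)g(x)-\Delta,\qquad f(x')\le f(x)+tD.$$

If $x\in X^*$, then $g(x')\le-\Delta$, so $x'$ is feasible for (4). Thus $X_N(\beta)$ is nonempty by compactness, and
$$v_N(\beta)\le f(x')+\Delta\le v^*+\kappa\Delta.$$
If $x\in X_N(\beta)$, then $g(x)\le\Delta$, so $g(x')\le0$ and $x'$ is feasible for (1). Thus
$$v^*\le f(x)+tD\le v_N(\beta)+\kappa\Delta.$$
For the same $x$ we have $f(x)\le v_N(\beta)+\Delta\le v^*+(\kappa+1)\Delta$. Together with $g(x)\le\Delta$, this bounds $\varphi(x)$.

(ii) On the event $\delta_N\to0$ of Lemma 3.2, we have $\delta_N+\varepsilon_{N,\beta_N}\to0$. By (i), the values converge and $\varphi$ vanishes at every cluster point of solutions.

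(iii) Let $N\ge2$. For $\beta\ge1-1/N$, Lemma 3.1 gives $c_{N,\beta}=g_N$, so problem (4) does not depend on $\beta$. Its solution set is closed. The inner limits therefore equal $v_N(1-1/N)$ and $X_N(1-1/N)$, and (ii) applies. ∎

Part (iii) is the conclusion of [16, Theorem 3.5]. There $X^*$ is described as the set of stationary points of (1). By convexity this is the same set, as the next subsection verifies.

### 3.2. Stationary points and the exponential rate.

Let $\mu$ be a finite nonnegative Borel measure on $[a,b]$, with total mass $\|\mu\|$. For $x\in X_0$, call $(x,\mu)$ a *Karush–Kuhn–Tucker (KKT) pair* of (1), and $x$ a *stationary point*, if
$$0\in-\mathbb E\xi+\int\partial_xh(x,\eta)\,\mu(d\eta)+\mathcal N_{X_0}(x),\qquad g(x)\le0,\qquad\int h(x,\eta)\,\mu(d\eta)=0.\tag{6}$$
Here $\mathcal N_{X_0}$ is the normal cone, and the set-valued integral consists of the integrals of integrable selections. Since $h(\cdot,\eta)$ is finite and convex, its Clarke and convex subdifferentials agree. So (6) is system (15) of [16].

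The identification of stationary points with solutions is standard convex duality (compare [3]). It uses three textbook facts.

- **(F1)** A finite convex function $\ell$ on $\mathbb R^n$ is minimized over $X_0$ at $x\in X_0$ if and only if $0\in\partial\ell(x)+\mathcal N_{X_0}(x)$ [10, Theorem 27.4].
- **(F2)** Let $u$ be continuous on $\mathbb R^n\times[a,b]$, convex in $x$, and Lipschitz in $x$ uniformly in $\eta$. Then $\partial_x\int u\,d\mu=\int\partial_xu\,d\mu$ [2, Theorem 2.7.2].
- **(F3)** A continuous convex–concave function on a product of two nonempty compact convex subsets of topological vector spaces satisfies $\min\max=\max\min$ [13].

**Proposition 3.1.** *Suppose that $\mathbb E\|\xi\|<\infty$. For $x\in X_0$, condition (6) is equivalent to*
$$g(x)\le0,\qquad f(x)\le\mathcal L(y,\mu):=f(y)+\int h(y,\eta)\,\mu(d\eta)\quad\text{for all }y\in X_0.\tag{7}$$
*Under Assumption 1, the set of stationary points is $X^*$.*

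*Proof.* By (F1) and (F2), the inclusion in (6) says that $x$ minimizes $\mathcal L(\cdot,\mu)$ over $X_0$. Hence (6) implies (7). Conversely, (7) with $y=x$ forces $\int h(x,\eta)\mu(d\eta)=0$. Then $x$ minimizes $\mathcal L(\cdot,\mu)$, which gives (6).

Taking $y$ feasible in (7) shows that stationary points are optimal. For the converse, apply (F3) to
$$\Phi(y;\lambda,\nu)=\lambda(f(y)-v^*)+\int h(y,\eta)\,\nu(d\eta).$$
Here $y\in X_0$, and $(\lambda,\nu)$ ranges over the numbers $\lambda\ge0$ and measures $\nu\ge0$ with $\lambda+\|\nu\|=1$. This set of pairs is convex, and it is compact under weak convergence of measures. The maximum of $\Phi$ over it is $\varphi(y)\ge0$, so some pair satisfies $\Phi(\cdot\,;\lambda,\nu)\ge0$ on $X_0$. If $\lambda=0$, then $\Phi(x_0;\lambda,\nu)\le-s$, which is impossible. Thus $\mu=\nu/\lambda$ satisfies (7) with every $x\in X^*$. ∎

The next theorem contains [16, Theorem 3.4]. In [16] that result is a step towards the main theorem, whereas here it is a by-product. The *SAA problem* is (1) with $f_N,g_N$ in place of $f,g$. By Lemma 3.1 it coincides with (4) for $\beta\ge1-1/N$. Its KKT pairs are defined by (6) for the empirical distribution.

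**Theorem 3.4.** *Suppose that $\mathbb E\|\xi\|<\infty$ and that Assumption 1 holds.*

*(i) W.p.1, the SAA problem has KKT pairs for all large $N$. Every sequence $(x_N,\mu_N)$ of such pairs has cluster points, with weak convergence for the measures, and each cluster point satisfies (6).*

*(ii) Suppose also that $\xi$ is bounded. For each $\alpha>0$ there are $C,\tau,\theta>0$, independent of $N$, such that the following holds with probability at least $1-Ce^{-\tau N}$. For every $\beta$ with $\varepsilon_{N,\beta}\le\theta$, and in particular for $\beta\ge1-1/N$, the set $X_N(\beta)$ is nonempty and all its points satisfy $d(x,X^*)<\alpha$.*

*Proof.* (i) Work on the event $\delta_N\to0$. Once $\delta_N<s$, the point $x_0$ is a Slater point of the SAA problem. Proposition 3.1, applied to the empirical distribution, shows that KKT pairs exist and satisfy
$$g_N(x_N)\le0,\qquad f_N(x_N)\le f_N(y)+\int h_N(y,\eta)\,\mu_N(d\eta)\quad\text{for all }y\in X_0.$$
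Taking $y=x_0$ gives $(s-\delta_N)\|\mu_N\|\le D+2\delta_N$. The masses are therefore bounded, and cluster points exist because $X_0$ and $[a,b]$ are compact. Since $\delta_N\to0$, the displayed inequalities pass to the limit along any convergent subsequence and give (7).

(ii) The function $\varphi$ is positive on the compact set $\{x\in X_0:d(x,X^*)\ge\alpha\}$. Choose $\theta\in(0,s/2]$ such that $\varphi>2(\kappa+1)\theta$ on this set. By Theorem 3.3(i), the assertion holds whenever $\delta_N\le\theta$.

Let $\|\xi\|\le R$ with $R>0$, and take $r=\theta/(4R+8)$ in (5). Then $\delta_N\le\delta_{N,r}+\theta/2$. Both $|x^T\xi|$ and $|H|$ are at most $M=R(1+\|\bar x\|)$. By Hoeffding's inequality [4], an average of $N$ i.i.d. variables in $[-M,M]$ deviates from its mean by more than $u>0$ with probability at most $2e^{-Nu^2/(2M^2)}$. A union bound gives
$$P(\delta_N>\theta)\le P(\delta_{N,r}>\theta/2)\le4|K_r|\,e^{-N\theta^2/(8M^2)}.\qquad∎$$

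## 4. Conclusions.

With the thresholds (2), the sampled CVaR constraint differs from the SSD constraint on $[a,b]$ by at most $\delta_N+(b-a)(1-\beta)$, uniformly over portfolios. Under the Slater condition, a short step towards the Slater point absorbs this error in both directions. For integrable returns this proves the convergence theorem of [16], together with its extension to arbitrary joint limits in $N$ and $\beta$.
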